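# The Query Cost of Spectrum-Revealing Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectrum-revealing CUR decomposition has error bounds that are quadratic in the gap ratio $g=\sigma_{\ell+1}/\sigma_\ell$, and it has been proposed as an input-sparsity-time method. We show that the two properties are incompatible for algorithms that access an $n\times n$ matrix through $o(n)$ adaptive matrix–vector products, a model that includes sparse sketches and row and column reads. Any error bound $O(g^\theta)$ with $\theta>1$ costs as many multiplications as $(1-o(1))\ell$ dense products.

We then find the best exponent exactly. Suppose that reads and oblivious sketches are free, that $q$ other products are allowed, and that at most $n/10$ queries are made in all. The best exponent is $1$ for $q<\ell$, $2$ for $\ell\le q<2\ell$, and $2q/\ell$ for $q\ge2\ell$. We assume that $\ell\ge2$ and that $n$ is at least a constant multiple of $\ell+q$. The results hold for the top $\ell$ singular values taken together, for the Frobenius error at each rank $k<\ell$, and for the spectral error at rank $\ell-1$.

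## 1 Introduction

A CUR decomposition builds an approximation $\widehat A$ of a matrix $A$ from $\ell$ of its columns and $\ell$ of its rows. Gap-dependent bounds explain why $\ell$ may stay close to the target rank $k$ when the spectrum decays quickly (Anderson et al., 2015). For their SRCUR algorithm, Chen et al. (2020) state the bounds

$$\|A-\widehat A_k\|_\xi^2\le\|A-A_k\|_\xi^2+2\gamma^2\sigma_{\ell+1}^2(A),\qquad \sigma_j^2(A)\ge\sigma_j^2(\widehat A)\ge\sigma_j^2(A)-2\gamma^2\sigma_{\ell+1}^2(A) \tag{1}$$

for $\xi\in\{2,F\}$ and $j\le\ell$, where $\gamma$ is polynomial in the dimensions. The relative errors in (1) are quadratic in the gap. For square matrices the stated running time is $O(\mathrm{nnz}(A)\log n)+\tilde O(\ell^2n)$.

One step is missing from that count. After selecting columns and rows, SRCUR forms the core $Q_c^\top AQ_r^\top$, which multiplies $A$ by $\ell$ dense vectors. Without this step, the standard analysis gives errors linear in the gap. One might hope to replace the step by a sparse sketch or by further reads, as is done for relative-error CUR.

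We therefore ask which power of the gap a given budget can buy. Our results are the following, for the errors defined in Section 2.

- With $t$ adaptive products, any exponent above $1$ requires query vectors with at least $\ell(n-t)$ nonzeros in total (Theorem 1). For $t=o(n)$, forming the core directly is optimal, including the leading constant.
- With free reads and oblivious sketches, $q$ other products and at most $n/10$ queries in all, the exponent is at most
$$\theta(q)=\begin{cases}1,&q<\ell,\\ 2,&\ell\le q<2\ell,\\ 2q/\ell,&q\ge 2\ell\end{cases}$$
(Theorem 2). So (1) needs all $\ell$ products, and its exponent cannot be raised without doubling their number.
- An explicit algorithm attains $\theta(q)$ for every $q$, including the fractional values (Theorem 3).

Section 2 defines the model and Section 3 reviews earlier work. Section 4 describes the hard inputs and the algorithm, Section 5 states the theorems, and Section 6 concludes. The proofs are in the appendices.

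## 2 Notation and Preliminaries

Throughout, $A\in\mathbb R^{n\times n}$ and $2\le\ell\le n/10$. We write $\sigma_j=\sigma_j(A)$, assume $\sigma_\ell>0$, and set $g(A)=\sigma_{\ell+1}/\sigma_\ell$. The rank-$k$ truncated SVD of $M$ is $M_k$. An unmarked norm is the spectral or Euclidean norm, and eigenvalues are listed in decreasing order. The orthogonal projector onto a subspace $X$ is $\Pi_X$, and $\Pi_X^\perp=I-\Pi_X$. "Gaussian" means having independent $N(0,1)$ entries. The letter $C$ denotes a large absolute constant, and constants in $O(\cdot)$ are absolute in all proofs.

**Queries.** An algorithm learns about $A$ through right queries $x\mapsto Ax$ and left queries $y\mapsto A^\top y$. It may be adaptive and randomized, and all other computation is free and exact. It makes at most $t$ queries and outputs a matrix $\widehat A$. We charge for queries in two ways.

- An algorithm has *work* $W$ if its query vectors always have at most $W$ nonzeros in total. On a dense input this represents $nW$ multiplications. Reading a row or column has work $1$. A dense product has work $n$, and so does an entire CountSketch.
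- An $(N,q)$-*algorithm*, where $N\ge n$, draws a dictionary of at most $N$ vectors before seeing $A$. Queries from the dictionary are *free* and may be chosen adaptively. At most $q$ other, *paid* queries are allowed. The dictionary can hold the coordinate vectors and the vectors of oblivious sketches.

**Errors.** For $1\le k<\ell$ and $\xi\in\{2,F\}$, let

$$\mathrm{err}_\sigma=\max_{j\le\ell}\frac{|\sigma_j(\widehat A)-\sigma_j|}{\sigma_j},\qquad \mathrm{err}_{\xi,k}=\frac{\|A-\widehat A_k\|_\xi^2}{\|A-A_k\|_\xi^2}-1 .$$

We use $\mathrm{err}$ for any one of $\mathrm{err}_\sigma$, $\mathrm{err}_{F,1},\dots,\mathrm{err}_{F,\ell-1}$ and $\mathrm{err}_{2,\ell-1}$. An algorithm has *order* $\theta$ if, on every input, $\mathrm{err}\le\Gamma g(A)^\theta$ with probability at least $2/3$. Here $\Gamma$ may depend on everything except $A$. The bounds (1) give order $2$ with $\Gamma=2\gamma^2$.

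We use three standard facts. For the first two, see Halko et al. (2011).

**Lemma 1.** *Let $G$ be an $a\times b$ Gaussian matrix with $b\le a\le n$, and let $s>0$.*

1. $\Pr[\|G\|>2\sqrt n+s]\le e^{-s^2/2}$.
2. $\Pr[\sigma_b(G)\le s]\le(e\sqrt n\,s)^{a-b+1}$.
3. *Given the values of adaptively chosen linear functionals of $G$, the component of $G$ orthogonal to these functionals is standard Gaussian on their orthogonal complement.*

## 3 Related Work

Section 3.1 covers upper bounds and Section 3.2 covers lower bounds.

### 3.1 Gap-Dependent Approximation

Anderson et al. (2015) proved quadratic gap bounds for CUR. Anderson and Gu (2017) developed spectrum-revealing LU, on which Chen et al. (2020) build. Relative-error approximation is possible in input-sparsity time (Clarkson and Woodruff, 2017; Boutsidis and Woodruff, 2017), but those guarantees do not improve as $g(A)\to0$.

Even exponents come from subspace iteration (Gu, 2015). Lazzarino et al. (2024) compare several ways of extracting singular values from approximate singular subspaces. Meyer et al. (2024) show that a single-vector Krylov method works after the matrix is perturbed to separate its singular values. Our algorithm uses their idea, with a structured perturbation whose size is tuned to reach the exact exponent.

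### 3.2 Lower Bounds for Matrix–Vector Queries

The closest lower bound is due to Simchowitz et al. (2018). When $g$ is small and $n$ is large, they show that finding the leading $\ell$-dimensional eigenspace takes $\Omega(\ell\log n/\log(1/g))$ products. Later bounds concern eigenvalue estimation (Braverman et al., 2020) and relative-error approximation (Bakshi and Narayanan, 2023; Zhang et al., 2026).

These models charge a column read as much as a dense product. Even an exactly rank-$\ell$ matrix then costs $\ell$ queries, so they cannot separate input-sparsity cost from $\ell\cdot\mathrm{nnz}(A)$. In our setting the free queries already locate the leading subspaces to within $n^{O(1)}g$. Kacham and Woodruff (2023) allow large sketches but count rounds of adaptivity. Musco and Woodruff (2017) give a conditional barrier to input-sparsity time for kernel approximation.

We borrow three techniques: a determinant potential (Simchowitz et al., 2018), the use of randomness left after the last query (Braverman et al., 2020), and the rotation of adaptive queries into a known subspace (Chewi et al., 2023).

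## 4 Our Approaches

We first describe what the queries must miss, then an input on which this causes an error, and finally the algorithm.

### 4.1 Directions Missed by the Queries

Let $Q_1=[U\ U_\perp]$ and $Q_2=[V\ V_\perp]$ be Haar orthogonal matrices, where $U$ and $V$ have $\ell$ columns. Let $G$ be Gaussian, with all three independent. For $0<g\le1$, put

$$A^\circ=Q_1\begin{pmatrix}I_\ell&0\\0&gG\end{pmatrix}Q_2^\top .$$

Let $X$ and $Y$ be the spans of the right and left query vectors, and define

$$\alpha=\|\Pi_Y^\perp U\|,\qquad\beta=\|\Pi_X^\perp V\|,\qquad\phi=\min\{\alpha^2,\ \beta^2,\ g\alpha\beta\}. \tag{2}$$

For unit vectors $x\perp X$ and $y\perp Y$, adding $g\,yx^\top$ changes no answer. Yet it can move a leading singular value by about $g\alpha\beta$. We bound $\phi$ from below in each of the two cost models.

### 4.2 A Cluster of Singular Values

The leading singular values of $A^\circ$ are known in advance, so we perturb them. Let $F_1,F_2\in\mathbb R^{(n-\ell)\times\ell}$ and $Z\in\mathbb R^{n\times n}$ be further independent Gaussian matrices. Given a lower bound $\kappa$ on $\phi$ and a small $\varepsilon>0$, our hard input is

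$$A=Q_1\bar AQ_2^\top,\qquad \bar A=\begin{pmatrix}I_\ell&\rho F_1^\top\\ \rho F_2&gG\end{pmatrix}+\delta Z,\qquad\rho=\varepsilon\sqrt\kappa,\quad\delta=\varepsilon\kappa. \tag{3}$$

The off-diagonal blocks mainly rotate the singular subspaces. They let us condition on $Q_1$ and $Q_2$ without revealing those subspaces exactly.

### 4.3 An Algorithm of Optimal Order

A *sweep* replaces an approximation $A\Pi_X$ by $\Pi_YA$, where $Y$ is spanned by the $\ell$ leading left singular vectors of $A\Pi_X$. It acts on an approximation $\Pi_YA$ in the transposed way. A sweep costs $\ell$ queries. Algorithm 1 also makes use of the queries left over when $\ell$ does not divide $q$.

**Algorithm 1** Approximation with $q$ paid queries

1. Using $6\ell+5$ oblivious Gaussian queries, compute an approximation $A^0=\widehat U\,\mathrm{diag}(\hat\sigma_1,\dots,\hat\sigma_\ell)\widehat V^\top$ in SVD form and an estimate $r$ of its error (Appendix D). If $q<\ell$ or $r=0$, return $A^0$.
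2. Set $\hat g=r/\hat\sigma_\ell$. If $q<2\ell$ or $\hat g>n^{-C}$, return $A\widehat V\widehat V^\top$.
3. Write $q=(m+2)\ell+s$ with $0\le s<\ell$, and set $\eta=16\hat g^{s/\ell}$.
4. If $\ell\eta>1/2$, form $\widehat U\widehat U^\top A$, apply one sweep, and go to step 7.
5. Set $T=I+\eta\,\widehat U\,\mathrm{diag}(\ell-1,\dots,1,0)\,\widehat U^\top$ and $\widetilde A=TA$. Draw a Gaussian vector $\omega$. Let $z_0=(TA^0)^\top\omega$ if $s$ is odd, and $z_0=TA^0\omega$ otherwise.
6. Compute $z_1,\dots,z_{2\ell+s}$ by multiplying alternately by $\widetilde A$ and $\widetilde A^\top$, ending with $\widetilde A$. Form $A\Pi_X$, where $X$ is the span of the right queries of this step.
7. Apply $m$ sweeps and return the result.

## 5 Theoretical Analysis

Section 5.1 treats work and Section 5.2 treats the exact order. In both lower bounds, $c=1$ for $\mathrm{err}_\sigma$. For the other errors, $c>0$ depends only on $\ell$.

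### 5.1 Work

**Theorem 1.** *Consider an algorithm with at most $t$ queries and work $W$, where $W+t\ell\le(1-\nu)n\ell$ and $0<\nu<1$. For every $0<g\le n^{-C}$ there is an input with $g(A)\le g$ on which*

$$\mathrm{err}\ge c\,n^{-C/\nu}g$$

*with probability at least $0.8$. Hence any order above $1$ requires $W\ge\ell(n-t)$.*

### 5.2 The Exact Order

**Theorem 2.** *Consider an $(N,q)$-algorithm with at most $t\le n/10$ queries. For every $0<g\le n^{-C}$ there is an input with $g(A)\le g$ on which*

$$\mathrm{err}\ge c\,(g/N^C)^{\theta(q)}$$

*with probability at least $0.8$.*

**Theorem 3.** *Algorithm 1 makes $6\ell+5$ oblivious queries and at most $q$ others. On every input, with probability at least $0.9$, the error $\mathrm{err}_\sigma$ and all the errors $\mathrm{err}_{\xi,k}$ are at most $(n^{O(1)}g(A))^{\theta(q)}$.*

**Corollary 1.** *If $6\ell+5+q\le t\le n/10$, the highest order of an $(N,q)$-algorithm with at most $t$ queries is exactly $\theta(q)$.*

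The statements about order follow by letting $g\to0$.

### 5.3 Discussion

By the count of Chen et al. (2020), the pivoting in SRCUR uses $O(\log n)$ dense products and reads $O(\ell\log n)$ rows and columns. Take $\ell=n^a$ with $0<a<1$, so that the stated time is $o(\ell n^2)$. By Theorem 1, every method with $o(n)$ queries that achieves the Frobenius or singular value bound in (1) spends at least $(1-o(1))\ell n^2$ multiplications on its queries in the worst case. This holds however large $\gamma$ is. With the core computed directly, (1) has the best exponent possible for $\ell$ paid products.

The spectral bound in (1) at a single rank $k<\ell$ implies the same bound with $k+1$ in place of $\ell$. Our lower bounds therefore apply to it with $k+1$ in place of $\ell$. This changes little in the intended regime $\ell=k+O(1)$.

The results have limits. They are query lower bounds on dense inputs, and they do not cover an algorithm that reads all of $A$ and then uses fast matrix multiplication. We do not optimize the polynomial factors, and our constant $c$ for the norm errors is not explicit. Algorithm 1 is analyzed in exact arithmetic, and its output is not in CUR form.

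## 6 Conclusions

In the query model, reads and oblivious sketches give errors linear in the gap and no better. The quadratic dependence of spectrum-revealing CUR costs $\ell$ dense products. The exponent stays at $2$ until the budget reaches $2\ell$, where it jumps to $4$. Each further product then adds exactly $2/\ell$.

## A From Missed Directions to Errors

Both lower bounds use the following reduction.

**Proposition 1.** *Fix the class of algorithms in Theorem 1 or Theorem 2, and let $0<\kappa\le g\le n^{-C}$. Suppose that every algorithm in the class has $\phi\ge\kappa$ on $A^\circ$ with probability at least $0.99$. Then every algorithm in the class has an input with $g(A)\le3ng$ on which $\mathrm{err}\ge c\,n^{-O(1)}\kappa$ with probability at least $0.8$.*

We first show that one unknown Gaussian coordinate is enough to hide a leading eigenspace.

**Lemma 2.** *There is $\varepsilon_0=\varepsilon_0(\ell)\in(0,1]$ with the following property. Let $H=(B+B^\top)/2$, where $B$ is $\ell\times\ell$ Gaussian. Let $\Pi$ be a random orthogonal projector of rank $k$, where $1\le k<\ell$. Suppose $H=H_0+\tau S$ with $H_0,S$ symmetric, $\|S\|\le1$, and $\tau\sim N(0,1)$ independent of $(H_0,S,\Pi)$. Then*

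$$\Pr\Big[\lambda_1(S)-\lambda_\ell(S)\ge\tfrac14\ \text{ and }\ \sum_{j\le k}\lambda_j(H)-\operatorname{tr}(\Pi H)\le\varepsilon_0\Big]\le0.1 .$$

*Proof.* Since $\|H_0\|\le\|H\|+|\tau|$, there is $L=L(\ell)$ such that $\|H_0\|\le L$ and $|\tau|\le L$ with probability $0.99$. Put $\mathcal I=[-20L,20L]$ and $\mathrm{gap}=\lambda_k-\lambda_{k+1}$.

The eigenvalues of $H$ have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-\sum\lambda_i^2/2}$. Hence $\Pr[\mathrm{gap}(H)\le3s]\le C_\ell s^2$. Let $s\le1$, and suppose that $\mathrm{gap}(H_0+uS)\le s$ for some $u\in\mathcal I$. Then $\mathrm{gap}(H)\le3s$ whenever $|\tau-u|\le s$, which has conditional probability at least $c_\ell s$. So such a $u$ exists with probability at most $C_\ell s/c_\ell$. Fix $s$ to make this at most $0.01$.

Consider the triples $(H_0,S,\Pi)$ with $\|H_0\|\le L$, $\|S\|\le1$, $\lambda_1(S)-\lambda_\ell(S)\ge1/4$, and gap at least $s$ throughout $\mathcal I$. They form a compact set. For each of them, the function

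$$f(u)=\sum_{j\le k}\lambda_j(H_0+uS)-\operatorname{tr}\big(\Pi(H_0+uS)\big)$$

is nonnegative and real analytic on $\mathcal I$.

Suppose $f\equiv0$. Then the range of $\Pi$ is the leading eigenspace for every $u\in\mathcal I$, so $\Pi$ commutes with $S$. Taking $u=\pm20L$ gives $|x^\top Sx-y^\top Sy|\le1/10$ for all unit vectors $x$ in the range and $y$ in the kernel of $\Pi$. Thus $\lambda_1(S)-\lambda_\ell(S)\le1/5$, a contradiction.

So $f$ has finitely many zeros, and $\Pr_\tau[\tau\in\mathcal I,\ f(\tau)\le\varepsilon_0]$ decreases to $0$ as $\varepsilon_0\downarrow0$. This probability is upper semicontinuous in the triple. By Dini's theorem the convergence is uniform, and we choose $\varepsilon_0$ to make the probability at most $0.01$ for every $k$. □

*Proof of Proposition 1.* Run the algorithm on the input (3). Take $\varepsilon=n^{-C}$ for $\mathrm{err}_\sigma$, and $\varepsilon=\varepsilon_0n^{-C}$ for the other errors.

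**Step 1: the queries still miss $U$ and $V$.** Let $D=\mathrm{diag}(I,gG)$ and

$$R_1=\exp\begin{pmatrix}0&-\rho F_2^\top\\ \rho F_2&0\end{pmatrix},\qquad R_2=\exp\begin{pmatrix}0&-\rho F_1^\top\\ \rho F_1&0\end{pmatrix},\qquad\bar A'=R_1DR_2^\top+\delta Z .$$

Both $R_i$ are orthogonal, and Taylor's theorem gives

$$R_1DR_2^\top=\begin{pmatrix}I&\rho(F_1-gG^\top F_2)^\top\\ \rho(F_2-gGF_1)&gG\end{pmatrix}+\Xi,\qquad\mathbb E\|\Xi\|_F\le n^{O(1)}\rho^2 .$$

Removing $\Xi$ shifts the mean of the independent Gaussian matrix $\delta Z$. This costs at most $\mathbb E\|\Xi\|_F/\delta\le n^{O(1)}\varepsilon$ in total variation. Given $G$, the pair $(F_1-gG^\top F_2,\ F_2-gGF_1)$ is the image of $(F_1,F_2)$ under a linear map within $g\|G\|$ of the identity. By Pinsker's inequality, replacing it by $(F_1,F_2)$ costs $n^{O(1)}g$. So the laws of $\bar A$ and $\bar A'$ are within $0.005$ in total variation.

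The matrices $Q_1R_1$ and $Q_2R_2$ are Haar and independent of each other and of $G$. Hence $Q_1\bar A'Q_2^\top$ is a copy of $A^\circ$ plus independent Gaussian noise. An algorithm can add this noise itself without changing its query vectors. So the hypothesis gives $\phi\ge\kappa$ with probability $0.99$, where $\phi$ is measured with the first $\ell$ columns of $Q_1R_1$ and $Q_2R_2$.

With probability $0.995$, these column blocks are within $\rho\max_i\|F_i\|\le\sqrt\kappa/2$ of $U$ and $V$. Passing to $U$ and $V$ then at most halves $\alpha$ and $\beta$. We conclude that, on the input (3), with probability at least $0.98$,

$$\min\{\alpha^2,\beta^2,g\alpha\beta\}\ge\kappa/4. \tag{4}$$

**Step 2: an unknown coordinate.** Condition on $Q_1$, $Q_2$ and the algorithm's random seed. Write $\bar A=\mathrm{diag}(I,0)+\Theta\circ\Omega$, where $\Omega$ is Gaussian and $\circ$ is the entrywise product. The entries of $\Theta$ equal $\delta$ in the leading block. They are at least $\rho$ in the off-diagonal blocks and at least $g$ in the trailing block. Let $B$ be the leading block of $\Omega$, and let $H=(B+B^\top)/2$.

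After the last query, choose unit vectors $x\perp X$ and $y\perp Y$ with $\|V^\top x\|=\beta$ and $\|U^\top y\|=\alpha$. Let $\zeta$ be the entrywise quotient of $Q_1^\top yx^\top Q_2$ by $\Theta$. Moving $\Omega$ along $\zeta$ changes no answer. By Lemma 1(3), $\tau=\langle\Omega,\zeta\rangle/\|\zeta\|_F$ is standard normal and independent of the answers and the rest of $\Omega$.

Thus $H=H_0+\tau S$, where $S$ is the symmetric part of the leading block of $\zeta/\|\zeta\|_F$. The variable $\tau$ is independent of $(Q_1,Q_2,\widehat A,H_0,S)$.

The leading block of $\zeta$ has rank one and norm $\alpha\beta/\delta$. The other blocks have Frobenius norms at most $\alpha/\rho$, $\beta/\rho$ and $1/g$. Under (4), these are at most $2$, $2$ and $1$ times $\alpha\beta/\delta$. So the normalized leading block has norm at least $1/4$. For unit vectors $a$ and $b$, the extreme eigenvalues of $(ab^\top+ba^\top)/2$ are $(a^\top b\pm1)/2$. Therefore (4) implies

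$$\lambda_1(S)-\lambda_\ell(S)\ge1/4,\qquad\|S\|_F^2\ge1/32 .$$

**Step 3: the spectrum.** With probability $0.99$, the matrices $F_1,F_2,G,Z$ all have norm at most $n$. The off-diagonal blocks of $\bar A$ then have norm at most $2n\rho$, and its trailing block has norm at most $2ng$.

We use the following bound (Li and Li, 2005). Suppose the diagonal blocks of a symmetric $2\times2$ block matrix have spectra at distance $d$. Then deleting an off-diagonal block $M$ and its transpose moves each ordered eigenvalue by at most $\|M\|^2/d$. Apply this to the symmetric dilation of $\bar A$ with $d\ge1/2$, and use $\delta^2\le\rho^2=\varepsilon\delta$. We get $g(A)\le3ng$ and

$$|\sigma_j^2-1-2\delta\lambda_j(H)|\le\varepsilon'\delta\quad(j\le\ell),\qquad\varepsilon'=n^{O(1)}\varepsilon. \tag{5}$$

The leading block of $\bar A^\top\bar A$ is $I+2\delta H$ plus a positive semidefinite matrix of norm $O(n^2\rho^2)$. Its off-diagonal block has norm $O(n\rho)$, and its trailing block has norm at most $1/4$. Hence

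$$V^\top A^\top AV\succeq I+2\delta H,\qquad\bar A^\top\bar A\preceq\mathrm{diag}\big((1+\varepsilon'\delta)I+2\delta H,\ \tfrac12I\big). \tag{6}$$

**Step 4: the errors.** Suppose that (4) and the estimates of Step 3 hold, and that $\mathrm{err}\le\varepsilon\delta$.

*Singular values.* By (5), the output determines every $\lambda_j(H)$ to within $n^{O(1)}\varepsilon$. It therefore determines $\|H_0+\tau S\|_F^2$ to within $n^{O(1)}\varepsilon$. This is a quadratic in $\tau$ with leading coefficient at least $1/32$. So the event has probability at most $n^{O(1)}\sqrt\varepsilon\le0.1$.

*Frobenius norm.* Let $\Pi'$ be a rank-$k$ orthogonal projector whose range contains the row space of $\widehat A_kQ_2$. Choose a rank-$k$ orthogonal projector $\Pi$ on $\mathbb R^\ell$ that dominates the leading block of $\Pi'$. Since $I+2\delta H\succeq I/2$, (6) gives

$$\|A\|_F^2-\|A-\widehat A_k\|_F^2\le\operatorname{tr}(\Pi'\bar A^\top\bar A)\le k(1+\varepsilon'\delta)+2\delta\operatorname{tr}(\Pi H).$$

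Combining this with (5) and $\|A-A_k\|_F^2\le2n$ yields

$$\sum_{j\le k}\lambda_j(H)-\operatorname{tr}(\Pi H)\le n^{O(1)}\varepsilon\le\varepsilon_0. \tag{7}$$

By Lemma 2, the event has probability at most $0.1$.

*Spectral norm.* Let $k=\ell-1$, and choose a unit $z\in\mathbb R^\ell$ with $\widehat A_kVz=0$. By (6), $\|A-\widehat A_k\|^2\ge1+2\delta z^\top Hz$. With (5), this gives (7) for $\Pi=I-zz^\top$, and Lemma 2 applies again.

In each case, $g(A)\le3ng$ and $\mathrm{err}>\varepsilon^2\kappa$ hold together with probability at least $0.87$. Averaging over $A$ gives a fixed input as required. □

## B Proof of Theorem 1

We show that, with high probability, no admissible set of queries comes close to containing the range of $V$. We use the following count (Warren, 1968; Pollack and Roy, 1993): $p\ge d$ real polynomials of degree at most two in $d$ variables take at most $(100p)^d$ sign patterns in $\{-,0,+\}^p$.

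Realize the range of $V$ as the range of an $n\times\ell$ Gaussian matrix $\Phi$. With probability $0.999$, $\|\Phi\|\le n$. Put $h=n^{-C/\nu}$ and $d=W+t\ell$, and suppose that $\beta\le h/n$. Then $\Phi$ is entrywise within $h$ of

$$\Pi_X\Phi=M_1M_2 .$$

Here $M_1\in\mathbb R^{n\times t}$ lists the right queries, padded with zeros, and $M_2\in\mathbb R^{t\times\ell}$. The entries of $M_1M_2$ lie in $[-n,n]$.

Since $t<n$, there are at most $n^{2W}$ possible supports for $M_1$. For each support, the entries of $M_1M_2$ are quadratics in at most $d$ variables. Consider the polynomials $(M_1M_2)_{ij}-hz$ for integers $|z|\le n/h+1$. There are at most $n^4/h$ of them, and their signs determine a cell of the grid of width $h$ that contains $M_1M_2$.

So $\Phi$ lies in a fixed union of at most $(100n^6/h)^d$ cubes of side $3h$. The Gaussian density is at most $1$ and $d\le(1-\nu)n\ell$. This union therefore has probability at most

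$$(100n^6/h)^d(3h)^{n\ell}\le(300n^6h^\nu)^{n\ell}\le0.001 .$$

The same argument applies to $\alpha$. Hence $\phi\ge g(h/n)^2$ with probability at least $0.99$. Proposition 1, with $g/(3n)$ in place of $g$, proves the theorem after enlarging $C$. □

## C Proof of Theorem 2

We show that $\phi\ge(g/N^{O(1)})^{\theta(q)}$ on $A^\circ$ with probability at least $0.99$. Proposition 1, with $g/(3n)$ in place of $g$, then proves the theorem. In this appendix we write $A=A^\circ$ and fix the algorithm's seed.

**Step 1: fixing the free queries.** Let $\mathcal S$ be a set of at most $t$ free queries. Consider the algorithm that asks all of $\mathcal S$ first and then simulates the original one. It stops if it needs a free query outside $\mathcal S$, or more than $t$ queries in all. On every input, one of these algorithms ends with the same $X$ and $Y$ as the original. There are at most $(2N+1)^t\le N^{n/5}$ sets. So it suffices to prove the bound for each fixed $\mathcal S$ with failure probability at most $N^{-n}$.

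**Step 2: rotating the paid queries.** Fix a $t$-dimensional subspace $E$ containing the vectors of $\mathcal S$. We may assume that each paid right query lies in the current $E+A^\top Y$, and each paid left query in the current $E+AX$.

To see this, treat the paid queries in order. Just before a right query $x$, the space $\mathcal K=X+A^\top Y$ has dimension less than $t$. Choose $e\in E\setminus\mathcal K$ and an orthogonal $O$ that fixes $\mathcal K$ pointwise and satisfies $Ox\in\mathcal K+\mathbb Re$. Both are determined by the answers so far.

The map $Q_2\mapsto O^\top Q_2$ replaces $A$ by $AO$. It preserves Haar measure and all earlier answers, so it preserves the conditional law. We may therefore continue the run on $AO$ without changing the law of $(\alpha,\beta)$. The query $x$ to $AO$ is the query $Ox$ to $A$, and by induction $\mathcal K\subseteq E+A^\top Y$. Left queries are symmetric.

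Finally, we add all queries in $E$, on both sides, at the start. This can only decrease $\phi$. With

$$\mathcal R=E+A^\top Y,\qquad\mathcal L=E+AX,$$

we always have $X\subseteq\mathcal R$, $Y\subseteq\mathcal L$ and $\dim\mathcal R,\dim\mathcal L\le3t$.

**Step 3: measuring progress.** The *head* and *tail* of a right vector $z$ are $V^\top z$ and $V_\perp^\top z$. For left vectors we use $U$ and $U_\perp$. Multiplication by $A$ preserves the head and multiplies the tail by $gG$.

Let $\mathcal Z$ be a subspace on which the tail map is injective. Let $J_{\mathcal Z}$ send the tail of each $z\in\mathcal Z$ to its head, and let it vanish on the orthogonal complement of these tails. Define $K(\mathcal Z)=I+J_{\mathcal Z}J_{\mathcal Z}^\top$. For a right subspace and $u\in\mathbb R^\ell$,

$$\operatorname{dist}(Vu,\mathcal Z)^2=\min_a\big(\|u-J_{\mathcal Z}a\|^2+\|a\|^2\big)=u^\top K(\mathcal Z)^{-1}u .$$

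The same holds on the left. So $K$ increases with $\mathcal Z$, and

$$\beta^{-2}=\lambda_{\min}(K(X)),\qquad\alpha^{-2}=\lambda_{\min}(K(Y)).$$

If we adjoin a vector with head $h$ and a unit tail orthogonal to the earlier tails, then $K$ increases by $hh^\top$.

**Step 4: the initial state.** Let $P_0=N^C$. By Lemma 1, the following hold except with probability $N^{-n}/2$.

- $\|G\|\le P_0$.
- Both tails of every $e\in E$ have norm at least $\|e\|/P_0$. Here we use that $Q_i^\top E$ is distributed as the range of an $n\times t$ Gaussian matrix.
- The block of $G^\top$ from the left tails of $E$ to the orthogonal complement of its right tails has smallest singular value at least $1/P_0$. So does the corresponding block of $G$. Each is an $(n-\ell-t)\times t$ Gaussian matrix.

Let $z=e+A^\top e'$ with $e,e'\in E$, and let $z_\perp$ be its tail. These bounds give $\|e'\|\le P_0^2\|z_\perp\|/g$, and then

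$$\|e\|\le P_0(\|z_\perp\|+gP_0\|e'\|)\le2P_0^4\|z_\perp\| .$$

So the head of $z$ has norm at most $3P_0^4\|z_\perp\|/g$. The left side is symmetric. Define

$$M_1=I+g^2K(\mathcal L),\qquad M_2=I+g^2K(\mathcal R),\qquad P=11P_0^8 .$$

Before the first paid query, each of $K(X)$, $K(Y)$, $M_1$ and $M_2$ lies between $I$ and $PI$.

**Step 5: one paid query.** Consider a right query $x\in\mathcal R\setminus X$. After subtracting an element of $X$ and rescaling, its tail $x_\perp$ is a unit vector orthogonal to the tails of $X$. Its head $h=J_{\mathcal R}x_\perp$ satisfies $hh^\top\preceq K(\mathcal R)$.

Write $Gx_\perp=a+b$, where $a$ is a tail of a vector in $\mathcal L$ and $b$ is orthogonal to all such tails. Condition on $Q_1$, $Q_2$ and the earlier answers. Since $Y\subseteq\mathcal L$, Lemma 1(3) shows that $b$ is standard Gaussian in dimension at least $n-\ell-3t\ge0.6n$. Except with probability $N^{-n}/2$, we have $\|b\|\ge1/P_0$ at every paid query. In particular, the tail maps stay injective.

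The answer $Ax$ adds $ww^\top$ to $K(\mathcal L)$, where

$$w=(h/g-J_{\mathcal L}a)/\|b\|,\qquad\|a\|\le P_0 .$$

With $v=gw$, the query leaves $M_2$ unchanged and updates

$$M_1\leftarrow M_1+vv^\top,\qquad vv^\top\preceq P(M_1+g^{-2}M_2), \tag{8}$$

where the right side uses the old values. A left query does the same with the indices exchanged. Also, $J_X=gJ_{\mathcal L}G$ on the tails of $X$, and symmetrically for $Y$. So at all times

$$K(X)\preceq PM_1,\qquad K(Y)\preceq PM_2. \tag{9}$$

**Step 6: the case $q<2\ell$.** By symmetry, assume that fewer than $\ell$ paid queries are right queries. Then $K(X)$ and $K(\mathcal L)$ receive updates of total rank less than $\ell$. Hence

$$\beta^{-2}\le P,\qquad\alpha^{-2}\le\lambda_{\min}(K(\mathcal L))\le Pg^{-2},$$

and $\phi\ge g^2/P$. If $q<\ell$, then also $\alpha^{-2}\le P$, and $\phi\ge g/P$.

**Step 7: the case $q\ge2\ell$.** Let $M=M_1+M_2$. We follow two potentials,

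$$\det M\qquad\text{and}\qquad\Psi=\frac{\det(M_1+g^2M_2)\,\det(M_2+g^2M_1)}{\det(I+g^2M)} .$$

Initially they are at most $(2P)^\ell$ and $(2P)^{2\ell}$. The update (8) multiplies $\det M$ by $1+v^\top M^{-1}v\le2Pg^{-2}$. It multiplies $\det(M_2+g^2M_1)$ by at most $1+P$.

Put $u=v^\top(I+g^2M)^{-1}v$. Since $2(M_1+g^2M_2)\succeq I+g^2M$, the update multiplies $\det(M_1+g^2M_2)$ by at most $1+2u$. It multiplies the denominator of $\Psi$ by exactly $1+g^2u$. Thus $\Psi$ grows by a factor of at most $4Pg^{-2}$.

Both potentials are symmetric in the two indices. After at most $q$ updates, therefore,

$$(\det M)^{1/\ell}\le\Lambda,\qquad\Psi^{1/\ell}\le\Lambda,\qquad\text{where }\Lambda=(4P/g)^{2q/\ell}\ge g^{-4}.$$

Let $\mu_i=\lambda_{\min}(M_i)$. Then $\mu_i\le\lambda_{\min}(M)\le\Lambda$. If $\lambda_{\min}(M)\le g^{-2}$, then $\mu_1\mu_2\le g^{-4}\le g^2\Lambda^2$. Otherwise $I+g^2M\preceq2g^2M$, and

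$$\mu_1\mu_2\le\big(\Psi\det(I+g^2M)\big)^{1/\ell}\le2g^2\Lambda^2 .$$

By (9), $\alpha^{-2},\beta^{-2}\le P\Lambda$ and $(\alpha\beta)^{-2}\le2P^2g^2\Lambda^2$. Hence $\phi\ge1/(2P\Lambda)$, as required. □

## D Proof of Theorem 3

In this appendix, $A_\ell=U\Sigma V^\top$ is the truncated SVD of the input.

**The initial approximation.** Let $\Omega_1$ and $\Omega_2$ be Gaussian with $2\ell+1$ and $4\ell+3$ columns. Let $Q$ be an orthonormal basis for the range of $A\Omega_1$, and put $A'=Q(\Omega_2^\top Q)^\dagger\Omega_2^\top A$. Tropp et al. (2017, Theorem 4.3) prove that

$$\mathbb E\|A-A'\|_F^2\le4\|A-A_\ell\|_F^2 .$$

Take $A^0=A'_\ell$, so that $\|A-A^0\|_F\le\|A-A_\ell\|_F+2\|A-A'\|_F$. With one more Gaussian query $\omega'$, set $r=100\|(A-A^0)\omega'\|$. By Markov's inequality and Gaussian anti-concentration, with probability at least $0.97$,

$$\sigma_{\ell+1}\le\|A-A^0\|\le r\le O(\sqrt n)\,\sigma_{\ell+1}. \tag{10}$$

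Assume (10). If $r=0$, the output is exact. If $q<\ell$, the theorem follows from Weyl's inequality and $\|A-A^0_k\|_\xi\le\|A-A_k\|_\xi+2\sqrt n\,r$.

Define the *defect* of $A\Pi_X$ as $e=\|A_\ell\Pi_X^\perp\|$, and that of $\Pi_YA$ as $\|\Pi_Y^\perp A_\ell\|$.

**Lemma 3.** *An approximation with defect $e$ has all errors at most $\ell e^2/\sigma_\ell^2$. If $g(A)^2\le1/2$, a sweep gives defect at most $2e(e+\sigma_{\ell+1})/\sigma_\ell$.*

*Proof.* By symmetry let $\widehat A=A\Pi_X$. For $j\le\ell$,

$$\sigma_j^2\ge\sigma_j(\widehat A)^2\ge\sigma_j(A_\ell\Pi_X)^2\ge\sigma_j^2-e^2 .$$

Hence

$$\|A-\widehat A_k\|_F^2=\|A\|_F^2-\sum_{j\le k}\sigma_j(\widehat A)^2\le\|A-A_k\|_F^2+ke^2 .$$

For a matrix of rank at most $k$, the excess squared spectral error is at most the excess squared Frobenius error (Gu, 2015, Theorem 3.4). This proves the first claim.

Let $M=A\Pi_XA^\top$, and let $Y$ be its leading $\ell$-dimensional eigenspace. Then $\|\Pi_Y^\perp M\|\le\sigma_{\ell+1}^2$ and $U\Sigma^2=MU+A\Pi_X^\perp V\Sigma$. Therefore

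$$\Pi_Y^\perp U\Sigma=(\Pi_Y^\perp M)(\Pi_Y^\perp U\Sigma)\Sigma^{-2}+\Pi_Y^\perp(A\Pi_X^\perp)(\Pi_X^\perp V\Sigma)\Sigma^{-1}.$$

Since $\|A\Pi_X^\perp\|\le e+\sigma_{\ell+1}$, the new defect satisfies $e'\le g(A)^2e'+(e+\sigma_{\ell+1})e/\sigma_\ell$. □

The approximations $A\widehat V\widehat V^\top$ and $\widehat U\widehat U^\top A$ have defect at most $r$. This settles the case $\ell\le q<2\ell$. It also settles the case $\hat g>n^{-C}$, since then $g(A)\ge n^{-O(1)}$ by (10).

From now on $\hat g\le n^{-C}$. By Lemma 3, a sweep multiplies any defect $e\le r$ by at most $8\hat g$.

**Lemma 4.** *With probability at least $0.98$, the approximation entering step 7 has defect $O(n^2)\,r\hat g^{1+s/\ell}$.*

*Proof.* If step 4 applies, the defect is at most $8r\hat g$, and $1<32\ell\hat g^{s/\ell}$. So assume $\ell\eta\le1/2$.

Let $\tilde\sigma_j$ and $\tilde v_j$ be the singular values and right singular vectors of $\widetilde A$. Write $\widetilde A-\widetilde A_\ell=\widetilde U_\perp\widetilde\Sigma_\perp\widetilde V_\perp^\top$ for the rest of its full SVD. We have $\|\widetilde A-TA^0\|\le2r$, so $\|\widetilde\Sigma_\perp\|\le2r$.

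The leading singular values of $TA^0$ are $(1+(\ell-j)\eta)\hat\sigma_j$, and consecutive ones differ by at least $\eta\hat\sigma_j$. Since $r\le\eta\hat\sigma_\ell/16$, Weyl's inequality gives

$$\tfrac12\hat\sigma_j\le\tilde\sigma_j\le2\hat\sigma_j,\qquad|\tilde\sigma_i^2-\tilde\sigma_j^2|\ge\tfrac\eta4\max\{\tilde\sigma_i^2,\tilde\sigma_j^2\}\qquad(i\ne j,\ \ i,j\le\ell). \tag{11}$$

The coefficient of $z_0$ on the $j$th singular vector of $\widetilde A$ is a centered normal variable with standard deviation at least $\tilde\sigma_j-2r\ge\tilde\sigma_j/2$. The component of $z_0$ beyond the first $\ell$ singular vectors has norm at most $4r\|\omega\|$. So, with probability $0.98$, for all $j\le\ell$,

$$|\tilde v_j^\top z_{s+1}|\ge\frac{\tilde\sigma_j^{s+2}}{200\ell},\qquad\|\widetilde V_\perp^\top z_{s+1}\|\le20\sqrt n\,(2r)^{s+2}.$$

The right queries include $z_{s+1},z_{s+3},\dots,z_{s+2\ell-1}$. Thus $X$ contains $p_j(\widetilde A^\top\widetilde A)z_{s+1}$, where

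$$p_j(\lambda)=\prod_{i\le\ell,\ i\ne j}\frac{\tilde\sigma_i^2-\lambda}{\tilde\sigma_i^2-\tilde\sigma_j^2}.$$

By (11), $|p_j|\le(4/\eta)^{\ell-1}$ on $[0,4r^2]$. The choice of $\eta$ gives $(4\hat g)^s(4/\eta)^\ell\le1$. Hence

$$\tilde\sigma_j\operatorname{dist}(\tilde v_j,X)\le O(\ell\sqrt n)\,r\,(4\hat g)^{s+1}(4/\eta)^{\ell-1}\le O(\ell\sqrt n)\,r\hat g\eta ,$$

and so $\|\widetilde A_\ell\Pi_X^\perp\|\le O(n^2)\,r\hat g\eta$.

It remains to undo the perturbation. Put $F=U^\top A\widetilde V_\perp=\Sigma V^\top\widetilde V_\perp$. Since $A=T^{-1}\widetilde A_\ell+A\widetilde V_\perp\widetilde V_\perp^\top$ and $\|T^{-1}\|\le1$, the defect is at most $\|\widetilde A_\ell\Pi_X^\perp\|+\|F\|$. Multiplying $A^\top T^2A\widetilde V_\perp=\widetilde V_\perp\widetilde\Sigma_\perp^2$ on the left by $\Sigma^{-1}V^\top$ gives

$$F=\Sigma^{-2}F\widetilde\Sigma_\perp^2-U^\top(T-T^{-1})\widetilde U_\perp\widetilde\Sigma_\perp .$$

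The first term has norm at most $\|F\|/2$. The matrix $T-T^{-1}$ has norm at most $2\ell\eta$ and vanishes on the orthogonal complement of the range of $\widehat U$. Moreover,

$$\|\widetilde U_\perp^\top\widehat U\|\le\|\widetilde U_\perp^\top TA^0\|/\hat\sigma_\ell\le4\hat g .$$

Thus $\|F\|\le32\ell\eta\hat gr$, which proves the lemma. □

Since $\hat g\le n^{-C}$, the defect in Lemma 4 is at most $r$. After $m$ sweeps it is at most $O(n^2)\,8^m\,r\hat g^{q/\ell-1}$, and at most $2\ell+s+m\ell=q$ paid queries have been made. By Lemma 3 and (10), all errors are at most $(n^{O(1)}g(A))^{2q/\ell}$ with probability at least $0.95$. □
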